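# On the linear rule for discrete least squares with Hermite functions: optimal mappings and the exact number of points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete least squares with Hermite functions of order less than $K$ in a fixed dimension $d$, as $K\to\infty$. In one dimension, Tang and Zhou proved stability of the unweighted method with $O(K\log K)$ independent mapped uniform points, and asked which mappings allow a linear number of points. For the tensor product space, of dimension $N$, we show that no mapping of independent uniform points does. We then replace these points by a randomly shifted grid. With a suitable mapping, $(\gamma_d(\kappa)+o(1))N$ unweighted points give condition number at most $\kappa>1$ for every shift, and no point set does so with asymptotically fewer. The constant $\gamma_d(\kappa)$ is explicit. At the tolerance of Tang and Zhou, $1.003K$ points suffice for $d=1$ and large $K$. The result extends to weights of bounded ratio, and the mean square error is at most $1+\kappa$ times the best possible. For total degree spaces, without weights and with condition number tending to one, we bound the number of points by sphere packing constants. These bounds coincide for $d=8,24$ and, by a recent preprint, for $d=2$.

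## 1. Introduction

Many problems in uncertainty quantification require the approximation of a function of Gaussian parameters from point values. Each value may cost the solution of a differential equation. It is therefore important to know how few points give a stable least squares problem.

Following the analysis of Cohen, Davenport and Leviatan [4], Tang and Zhou [19] used the first $K$ Hermite functions and the points $y_k=L\operatorname{artanh}\xi_k$, with $\xi_k$ independent and uniform on $(-1,1)$. Their Theorem 3.2 states that the scaled, unweighted design matrix satisfies
$$\Pr\{\|\hat{\mathbf A}-\mathbf I\|\ge 5/8\}\le 2m^{-r}\qquad\text{if }\ m/\log m\ge C(1+r)K, \tag{1.1}$$
for a sufficiently large mapping parameter $L$. We read this with the normalization $2L/m$ and with $L$ of order $\sqrt K$, the range in which their Chernoff argument gives this count. Their conclusion raises the question of an optimal mapping that works with a *linear rule*, $m=O(K)$.

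Later work has mostly used weights. Christoffel sampling needs $O(N\log N)$ independent points in any space of dimension $N$ [5, 9, 14]. Sparsification [1, 3] selects $m>N$ weighted points with condition number at most $\big((\sqrt m+\sqrt N)/(\sqrt m-\sqrt N)\big)^2$. The resulting count $O(N/\delta^2)$ for distortion $\delta\ge N^{-1/2}$ has the optimal order for general spaces [2]. For Hermite functions there are weighted inequalities at scattered points [13], and the Gauss–Hermite rule is exact with $m=K$.

Without weights, the Kadison–Singer theorem gives the existence of $O(N/\delta^2)$ points under a Nikol'skii inequality [8, 12]. These results give neither a mapping nor the best constant. Gauss–Hermite points cannot be used either: without their weights, the condition number tends to infinity (Theorem 3.6).

In this paper we determine the best constant and a mapping that attains it. Put $\omega(x)=\sqrt{\max(1-x^2,0)}$ and
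$$\gamma_d(\kappa)=\Big(\frac2\pi\Big)^d\int_{[-1,1]^d}\max\Big\{\prod_{j=1}^d\omega(x_j),\ \frac1\kappa\Big\}\,dx,\qquad \kappa\ge1. \tag{1.2}$$
This continuous function decreases from $(4/\pi)^d$ to the limit $1$, and it always exceeds $1$. In one dimension,
$$\gamma_1(\kappa)=\frac2\pi\Big(\arccos\frac1\kappa+\frac{2-\sqrt{1-\kappa^{-2}}}{\kappa}\Big).$$

Our contributions are the following, for fixed $d$ and large $K$.

- On the tensor product space, a mapped, randomly shifted grid gives condition number at most $\kappa>1$ with $(\gamma_d(\kappa)+o(1))N$ unweighted points. There is no failure probability, and the count is optimal among all point sets. If weights of ratio at most $W$ are allowed, the optimal constant is $\gamma_d(W\kappa)$ (Theorems 3.3 and 3.6).
- The tolerance $5/8$ in (1.1) corresponds to $\kappa=13/3$, and $\gamma_1(13/3)=1.0026\ldots$. The guarantee of [1, 3] at this tolerance needs weights and about $8.1K$ points.
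- Giving up independent, identically distributed points is necessary. Such points need order $N\log N$, whatever the mapping and the weights (Theorem 2.2).
- For total degree spaces, without weights and with condition number tending to one, we bound the optimal constant by sphere packing densities. This determines it for $d=8,24$ and, using the preprint [15], for $d=2$ (Theorem 4.1).

Several ingredients are classical. We shift contours as in the analysis of the trapezoidal rule [20], use a triangular mapping of Rosenblatt type [17], and count points in the manner of Landau [11]. Theorem 2.2 is a coupon collector argument. The value $4/\pi$ is the usual Nyquist count for an equispaced grid. The link between sampling and sphere packing goes back to [16] for constructions and to [6, 22] for linear programming bounds. Huang [10] recently developed it for polynomial spaces on the ball and the sphere, and [23] studies density against stability for exponential frames. These two works are the closest to Section 4. To our knowledge, the law (1.2), its attainment, and the unweighted constants of Section 4 are new.

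Section 2 sets up the method and treats independent points. Section 3 proves stability, optimality and convergence for mapped grids. Section 4 concerns total degree spaces, and Section 5 concludes.

## 2. The least square projection

### 2.1 Multivariate approximation spaces

Let $h_0,h_1,\dots$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. We use $|h_n|\le1$, the three-term recurrence, the equation $-h_n''+y^2h_n=(2n+1)h_n$, and Mehler's formula [18]. The last states that for $s>0$ and $z,z'\in\mathbb C$,
$$\sum_{n\ge0} e^{-2sn}h_n(z)h_n(z')=\frac{\exp\big(-\frac14(z+z')^2\tanh s-\frac14(z-z')^2\coth s\big)}{\sqrt{\pi(1-e^{-4s})}}. \tag{2.1}$$

Let $V_K=\operatorname{span}\{h_n:n<K\}$ and $h_{\mathbf n}(y)=\prod_j h_{n_j}(y_j)$. The tensor product (TP) and total degree (TD) spaces are
$$\mathbf P_K=\operatorname{span}\{h_{\mathbf n}:\max_j n_j<K\},\qquad \mathbf D_K=\operatorname{span}\{h_{\mathbf n}:|\mathbf n|<K\}.$$
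Their dimensions are $N=K^d$ and $N\sim K^d/d!$, respectively. We write $\Pi$ for the orthogonal projection onto the space in use, and put
$$R=\sqrt{2K},\qquad M=R^2/\pi .$$
The norm of a function is its $L^2$ norm. Constants $C,c>0$ never depend on $K$, on the function, or on the shift of a grid.

### 2.2 Algebraic formulation

Given points $y_1,\dots,y_m\in\mathbb R^d$ and weights $w_k>0$, the approximation $F_m$ of a function $F$ minimizes $\sum_kw_k(F(y_k)-f(y_k))^2$ over the space. The design matrix is
$$\mathbf A=\Big(\sum_k w_kh_{\mathbf n}(y_k)h_{\mathbf n'}(y_k)\Big)_{\mathbf n,\mathbf n'}.$$
Its extreme eigenvalues are the best constants in
$$\alpha\|f\|^2\le\sum_kw_k|f(y_k)|^2\le\beta\|f\|^2, \tag{2.2}$$
and $\operatorname{cond}(\mathbf A)=\beta/\alpha$. The method is *unweighted* if all $w_k$ are equal, as in [19]. A multiple of $\mathbf A$ lies within $\delta<1$ of $\mathbf I$ exactly when $\operatorname{cond}(\mathbf A)\le(1+\delta)/(1-\delta)$.

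### 2.3 Independent points: stability issue

We begin with a local lower bound for the number of points.

**Lemma 2.1.** *Suppose that $\operatorname{cond}(\mathbf A)\le\kappa$ on $\mathbf P_K$, with arbitrary positive weights. Let $Q=\prod_jI_j\subset[-R,R]^d$ be a closed cube of side $2a$, and put $p_j=\min_{I_j}\sqrt{R^2-y^2}$. Let $\vartheta>1$ and $r\in\mathbb N$ satisfy $d\kappa<\vartheta^{2r}$. Then the concentric cube $\vartheta Q$ contains at least*
$$\prod_{j=1}^d\big(2ap_j/\pi-r-1\big)_+$$
*of the points.*

*Proof.* Let $J$ be multiplication by $y$ followed by projection onto $V_K$. It is the Jacobi matrix, and its eigenvalues are the zeros of $h_K$. On $I_j$ we have $2K+1-y^2>p_j^2$. By Sturm comparison, $I_j$ contains at least $2ap_j/\pi-1$ of these zeros.

Take the span of the corresponding eigenvectors, and let $E_j$ be its intersection with $V_{K-r}$. Then $\dim E_j\ge2ap_j/\pi-r-1$. Let $c_j$ be the midpoint of $I_j$. For $f\in E_j$, the recurrence gives $(y-c_j)^rf=(J-c_j)^rf$. This function lies in $V_K$ and has norm at most $a^r\|f\|$.

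Now let $f\in\bigotimes_jE_j$. Outside $\vartheta Q$, some coordinate differs from its $c_j$ by more than $\vartheta a$. Applying the upper bound in (2.2) to the $d$ functions $(y_j-c_j)^rf$ gives
$$\sum_{y_k\notin\vartheta Q}w_kf(y_k)^2\le d\beta\vartheta^{-2r}\|f\|^2 .$$
Since $d\beta\vartheta^{-2r}<\alpha$, a nonzero $f$ cannot vanish at all points in $\vartheta Q$. The number of these points is therefore at least $\prod_j\dim E_j$. ∎

**Theorem 2.2.** *Fix $d$ and $\kappa\ge1$. There are $c,C>0$ with the following property for large $K$. If $m\le cN\log N$ points are drawn independently from any one distribution, then the probability that some positive weights give $\operatorname{cond}(\mathbf A)\le\kappa$ on $\mathbf P_K$ is at most $CN^{-1/4}$.*

*Proof.* Use Lemma 2.1 with $\vartheta=2$, a fixed admissible $r$, and $2a=2\pi(r+2)/R$. In $[-R/2,R/2]^d$ we have $p_j\ge\sqrt3R/2$. Stability thus forces a point into every closed cube of side $4a$ in that region.

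There are $n\asymp N$ disjoint such cubes, and at least half of them have probability at most $2/n$. Let $Z$ count the empty cubes among these. If $m\le\frac14n\log n$ and $n\ge6$, then
$$\mathbb EZ\ge\tfrac n2(1-2/n)^m\ge\tfrac12n^{1/4}.$$
The events of being empty are pairwise negatively correlated, because $1-p-q\le(1-p)(1-q)$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr\{Z=0\}\le2n^{-1/4}$. ∎

## 3. The Hermite function expansions on mapped grids

In view of Theorem 2.2, we map a shifted grid. For a positive function $\sigma$ on $\mathbb R$ and a shift $U\in\mathbb R$, define
$$X(\sigma,U)=\Big\{x\in\mathbb R:\ M\int_0^x\sigma\in U+\mathbb Z\Big\}.$$
The sample points will be $y=Rx$. If $U$ is uniform on $(0,1)$, then for measurable $g\ge0$,
$$\mathbb E\sum_{x\in X(\sigma,U)}g(x)=M\int g\sigma. \tag{3.1}$$

We call $\sigma$ *$(\varepsilon,H)$-admissible* if $\sigma\ge(1+\varepsilon)\omega$ and $\log\sigma$ extends holomorphically to the strip $|\operatorname{Im}z|<1/H$, with derivative bounded there by $H$. In that case
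$$\sigma(0)\ge1,\qquad e^{-H|x|}\le\sigma(x)\le\sigma(0)e^{H|x|}.$$

### 3.1 Stability

The first lemma bounds Hermite expansions off the real axis.

**Lemma 3.1.** *Let $f\in\mathbf D_K$ with $\|f\|=1$. For $s>0$ and $x,\tau\in\mathbb R^d$,*
$$|f(R(x+i\tau))|^2\le\big(\pi(1-e^{-4s})\big)^{-d/2}\exp\Big(R^2\big(s-|x|^2\tanh s+|\tau|^2\coth s\big)\Big). \tag{3.2}$$
*In particular, for each $b>1$,*
$$f(Rx)^2\le Ce^{-cK|x|^2}\qquad(|x|\ge b). \tag{3.3}$$

*Proof.* By Cauchy–Schwarz, $|f(z)|^2\le e^{2sK}\sum_{\mathbf n}e^{-2s|\mathbf n|}|h_{\mathbf n}(z)|^2$. Apply (2.1) with $z'=\bar z$ in each variable. For (3.3), take $\tau=0$ and choose $s$ with $s<b^2\tanh s$. ∎

The next lemma is the key estimate.

**Lemma 3.2.** *Let $\sigma$ be $(\varepsilon,H)$-admissible, $0\le\theta\le1$ and $1<b\le\infty$. For every $U$ and every $f\in V_K$,*
$$\Bigg|\frac\pi R\sum_{\substack{x\in X(\sigma,U)\\|x|\le b}}\sigma(x)^{-\theta}f(Rx)^2-\int_{|y|\le bR}\sigma(y/R)^{1-\theta}f(y)^2\,dy\Bigg|\le C\sigma(0)e^{-cK}\|f\|^2 .$$
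*The constants depend only on $\varepsilon$, $H$ and $b$.*

*Proof.* Let $\|f\|=1$, and first take $b=\infty$. Put
$$\psi(z)=M\int_0^z\sigma-U,\qquad \Psi(z)=\sigma(z)^{-\theta}f(Rz)^2 .$$
The function $\Psi\circ\psi^{-1}$, extended by zero outside $\psi(\mathbb R)$, is continuous, integrable and of bounded variation. Poisson summation therefore gives
$$\sum_{x\in X(\sigma,U)}\Psi(x)=\sum_{n\in\mathbb Z}T_n,\qquad T_n=\int_{\mathbb R}\Psi\,\psi'e^{2\pi in\psi}\,dx .$$
Here $(\pi/R)T_0$ is the integral in the statement, and $T_{-n}=\overline{T_n}$.

Take $0<t<\min(1/2,1/H)$, and let $\eta=e^{Ht}-1$. We require $t$ to be so small that $\eta<1$ and $(1-\eta)^2(1+\varepsilon)\ge1+\varepsilon/2$. For $0\le\tau\le t$ we have $|\sigma(x+i\tau)/\sigma(x)-1|\le\eta$. Thus $\operatorname{Im}\psi\ge0$ in this strip, and
$$2\pi\operatorname{Im}\psi(x+it)\ge a(x):=2R^2t(1-\eta)\sigma(x),\qquad |\psi'(x+it)|\le C_t\,a(x).$$

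For $n\ge1$, move the contour to $\mathbb R+it$. The Gaussian decay of $f$ permits this. Since $a\sum_{n\ge1}e^{-na}\le C_\eta e^{-(1-\eta)a}$, we obtain
$$\sum_{n\ge1}|T_n|\le C_t\int_{\mathbb R}|f(R(x+it))|^2\,e^{H|x|}\,e^{-2R^2t(1-\eta)^2\sigma(x)}\,dx. \tag{3.4}$$

For $|x|\le2$, put $p=\max(\omega(x),p_0)$, where $p_0=e^{-2H}/(1+\varepsilon)$. Then
$$\sigma(x)\ge(1+\varepsilon)p,\qquad 1-x^2\le p^2,\qquad p_0\le p\le1.$$
Use (3.2) with $s=t/p$. From $\tanh s\ge s-s^3/3$ and $\coth s\le1/s+s/3$, we get
$$s-x^2\tanh s+t^2\coth s\le2pt+C't^3,$$
where $C'$ depends only on $p_0$. The integrand in (3.4) is therefore at most $C_t\exp\big(R^2(-\varepsilon p_0t+C't^3)\big)$. Fix $t$ so small that this exponent is negative.

For $|x|\ge2$, the choice $s=1$ gives $|f(R(x+it))|^2\le Ce^{-R^2x^2/4}$. Hence (3.4) is $O(e^{-cK})$, which proves the case $b=\infty$.

For finite $b$, note that $X(\sigma,U)$ has at most $2+2M\sigma(0)e^{H(j+1)}$ points with $j\le|x|\le j+1$. By (3.3), the parts of the sum and of the integral with $|x|>b$ are both $O(\sigma(0)e^{-cK})$. ∎

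We now construct the mapping. Fix $\chi>1$ and $0<\varepsilon<1$, and put $b=1+\varepsilon$ and $\mu_0=\min(\varepsilon,e^{-3\varepsilon d}/\chi)$. Let $G$ be the centered Gaussian density with standard deviation $s_0=\varepsilon\mu_0^2$. For $\mu\ge\mu_0$, define
$$\sigma_\mu=\exp\big(2\varepsilon+G*\log\max(\omega,\mu)\big).$$
The function $\log\max(\omega,\mu)$ has Lipschitz constant at most $\mu_0^{-2}$. Consequently
$$e^{\varepsilon}\max(\omega,\mu)\le\sigma_\mu\le e^{3\varepsilon}\max(\omega,\mu). \tag{3.5}$$
Since $|G(x+i\tau)|=G(x)e^{\tau^2/(2s_0^2)}$, every $\sigma_\mu$ is $(\varepsilon,2/s_0)$-admissible.

Write $x=(x',x_d)$, and set
$$S(x')=\prod_{j<d}\sigma_\varepsilon(x_j),\qquad \mu(x')=\frac1{\chi S(x')},\qquad \rho(x)=S(x')\,\sigma_{\mu(x')}(x_d).$$
For $d=1$ we take $S=1$. By (3.5), $\mu_0\le\mu(x')\le\varepsilon^{1-d}$ and
$$\rho_-:=1/\chi\ \le\ \rho\ \le\ e^{3\varepsilon d}=:\rho_+ .$$
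Moreover, $\rho\to\max\{\prod_j\omega(x_j),1/\chi\}$ uniformly as $\varepsilon\to0$.

The *mapped grid* with shift $(U_1,\dots,U_d)$ consists of the points $y=Rx$ such that $x\in[-b,b]^d$ and
$$x_j\in X(\sigma_\varepsilon,U_j)\quad(j<d),\qquad x_d\in X(\sigma_{\mu(x')},U_d). \tag{3.6}$$
It is the image of part of a shifted integer lattice under a triangular mapping. For $\theta\in[0,1)$, the point $Rx$ receives the weight $(\pi/R)^d\rho(x)^{-\theta}$. The choice $\theta=0$ is the unweighted method.

**Theorem 3.3.** *Fix $d\ge1$, $\kappa>1$, $W\ge1$ and $\zeta>0$. There are parameters $\chi,\varepsilon,\theta$ such that, for all large $K$ and every shift, the mapped grid satisfies on $\mathbf P_K$*
$$m\le(\gamma_d(W\kappa)+\zeta)N,\qquad \frac{\max_kw_k}{\min_kw_k}\le W,\qquad \operatorname{cond}(\mathbf A)\le\kappa .$$
*In particular, $W=1$ gives an unweighted method.*

*Proof.* Choose $\chi<W\kappa$ close to $W\kappa$, and then $\varepsilon$ small, so that
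$$\rho_+/\rho_-<W\kappa,\qquad (2/\pi)^d\int_{[-b,b]^d}\rho<\gamma_d(W\kappa)+\zeta .$$
Put $\theta=\log W/\log(W\kappa)$. The ratio of the weights is then at most $(W\kappa)^\theta=W$.

Above each $x'$ there are $M\int_{-b}^b\sigma_{\mu(x')}+O(1)$ points. Summing over $x'$ is a Riemann sum for the density $M^{d-1}S$. Uniformly in the shift, this gives
$$m=M^d\Big(\int_{[-b,b]^d}\rho+o(1)\Big).$$
Since $M^d=(2/\pi)^dN$, the bound on $m$ follows.

Let $f\in\mathbf P_K$ and fix $x'$. The function $f(Rx',\cdot)$ belongs to $V_K$. Put $B(x')=\int f(Rx',y_d)^2\,dy_d$. Lemma 3.2 gives, uniformly in $x'$,
$$\frac\pi R\sum_{x_d}\rho(x)^{-\theta}f(Rx)^2=\frac1{S(x')}\Big(\int_{|y_d|\le bR}\rho(x',y_d/R)^{1-\theta}f(Rx',y_d)^2\,dy_d+O(e^{-cK})B(x')\Big).$$
By (3.3), the expression in parentheses lies between $(\rho_-^{1-\theta}-Ce^{-cK})B(x')$ and $(\rho_+^{1-\theta}+Ce^{-cK})B(x')$.

Next, for fixed $y_d$, apply Lemma 3.2 with exponent $1$ and (3.3) in each of the first $d-1$ variables. Integrating over $y_d$ gives
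$$(\pi/R)^{d-1}\sum_{x'}\frac{B(x')}{S(x')}=(1+O(e^{-cK}))\|f\|^2 .$$
Therefore
$$(\rho_-^{1-\theta}-Ce^{-cK})\,\mathbf I\preceq\mathbf A\preceq(\rho_+^{1-\theta}+Ce^{-cK})\,\mathbf I. \tag{3.7}$$
Finally, $(\rho_+/\rho_-)^{1-\theta}<(W\kappa)^{1-\theta}=\kappa$. ∎

The logarithmic mapping of [19] also obeys a linear rule, with a somewhat larger constant.

**Corollary 3.4.** *Let $d=1$, $L=\sqrt{2K}$ and $m\ge3K/2$. For $U\in(0,1)$, put*
$$\xi_k=-1+\frac{2(k-1+U)}m,\qquad y_k=L\operatorname{artanh}\xi_k\qquad(1\le k\le m).$$
*Let $\hat{\mathbf A}$ be the design matrix with weights $2L/m$. For large $K$, $\|\hat{\mathbf A}-\mathbf I\|<5/8$ for all such $m$ and $U$.*

*Proof.* The points $y_k/R$ form the set $X(\sigma,U-m/2)$ for $\sigma(x)=\frac{\pi m}{4K}\operatorname{sech}^2x$. We have
$$\omega(x)\cosh^2x\le\omega(x)e^{x^2}\le\sqrt{e/2}<\frac{3\pi/8}{1.01},$$
so $\sigma$ is $(0.01,2)$-admissible. Also $2L/m=\pi/(R\sigma(0))$.

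By Lemma 3.2, the quadratic form of $\hat{\mathbf A}$ is $\int\operatorname{sech}^2(y/R)f^2\,dy+O(e^{-cK})\|f\|^2$. Choose $b>1$ with $\operatorname{sech}^2b>3/8$, which is possible since $\operatorname{sech}^21>0.41$, and apply (3.3). ∎

**Remark 3.5.** An elementary estimate covers every $K\ge1$. Let the $\xi_k$ be arbitrary points, one in each of $m$ equal subintervals of $(-1,1)$. The total variation of $f^2$ is at most $2\|f\|\|f'\|$, and $\|f'\|^2+\|yf\|^2\le2K\|f\|^2$ on $V_K$. Comparing the Riemann sum in $\xi$ with its integral, and using $\tanh^2(y/L)\le y^2/L^2$, gives
$$\|\hat{\mathbf A}-\mathbf I\|\le\frac{2K}{L^2}+\frac{4L\sqrt{2K}}m .$$
This is less than $5/8$ when $L=5\sqrt K$ and $m\ge52K$.

### 3.2 Optimality of the number of points

We test the design matrix on the functions
$$g_u(y)=\pi^{-d/4}e^{-|y-u|^2/2},\qquad g_{u,\lambda}(y)=e^{i\lambda\cdot y}g_u(y).$$
The generating function of the Hermite polynomials shows that the coefficients of $g_{u,\lambda}$ satisfy
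$$|c_{\mathbf n}|^2=\prod_je^{-a_j}\frac{a_j^{n_j}}{n_j!},\qquad a_j=\tfrac12(u_j^2+\lambda_j^2).$$
Fix $p<1$. Assume that $\max_ja_j\le p^2K$ in the TP case, or that $\sum_ja_j\le p^2K$ in the TD case. Then
$$\|g_{u,\lambda}-\Pi g_{u,\lambda}\|_\infty+\|g_{u,\lambda}-\Pi g_{u,\lambda}\|\le Ce^{-cK}. \tag{3.8}$$

To see this in the TD case, choose $z>1$ with $(z-1)p^2<\log z$. We have $\sum z^{|\mathbf n|}|c_{\mathbf n}|^2\le e^{(z-1)p^2K}$, so Cauchy–Schwarz gives $\sum_{|\mathbf n|\ge K}|c_{\mathbf n}|\le Ce^{-cK}$. Now use $|h_{\mathbf n}|\le1$. The TP case follows by taking products of the univariate estimate.

**Theorem 3.6.** *Fix $d\ge1$ and $\kappa,W\ge1$. For each $K$ in an unbounded set, take any $m_K$ points and any positive weights of ratio at most $W$ such that $\operatorname{cond}(\mathbf A)\le\kappa$ on $\mathbf P_K$. Then*
$$\liminf_{K\to\infty}m_K/N\ge\gamma_d(W\kappa).$$

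*Proof.* Replace all weights by $(\pi/R)^d$. The new extreme eigenvalues satisfy $\beta_K\le\chi\alpha_K$, where $\chi=W\kappa$. We may assume that the lower limit is finite, and pass to a subsequence attaining it. The measures
$$\nu_K=M^{-d}\sum_k\delta_{y_k/R}$$
then have bounded mass. Along a further subsequence they converge vaguely to a measure $\nu$.

Let $G_R(x)=R^d\pi^{-d/2}e^{-R^2|x|^2}$, which is an approximate identity. Then
$$(\pi/R)^d\sum_kg_{Rx}(y_k)^2=(\nu_K*G_R)(x).$$
Apply (2.2) to $\Pi g_{Rx}$. Since $m_K=O(N)$, estimate (3.8) gives
$$(1-o(1))\alpha_K-o(1)\le\nu_K*G_R\le\beta_K+o(1),$$
uniformly on compact subsets of $(-1,1)^d$. Integrating the left inequality shows that $\alpha_K$ is bounded, and hence so is $\beta_K$. We may therefore assume that $\alpha_K\to\alpha$ and $\beta_K\to\beta\le\chi\alpha$. It follows that on $(-1,1)^d$ the measure $\nu$ has a density $\varrho$ with
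$$\alpha\le\varrho\le\beta\quad\text{a.e.} \tag{3.9}$$

Let $Q=\prod_jI_j\subset(-1,1)^d$ be a closed cube, and let $\vartheta>1$. Apply Lemma 2.1 to the image of $Q$ under $x\mapsto Rx$, with $r$ depending only on $d$, $\chi$ and $\vartheta$. This gives
$$\nu(\vartheta Q)\ge\limsup_K\nu_K(\vartheta Q)\ge|Q|\prod_j\min_{I_j}\omega .$$
Let $\vartheta\downarrow1$ and then shrink $Q$. By Lebesgue differentiation, $\varrho\ge\prod_j\omega(x_j)$ almost everywhere.

Near the origin, this and (3.9) force $\beta\ge1$. Hence $\alpha\ge1/\chi$, and (3.9) gives $\varrho\ge1/\chi$ almost everywhere in the cube. Thus
$$\lim\frac{m_K}{M^d}\ge\int_{(-1,1)^d}\max\Big\{\prod_j\omega(x_j),\frac1\chi\Big\}\,dx .$$
Since $M^d=(2/\pi)^dN$, this is the assertion. ∎

### 3.3 Convergence

Stability holds for every shift. Making the shift random gives an error bound in $L^2$, with no truncation of the estimator and no remainder term.

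**Theorem 3.7.** *In Theorem 3.3, let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. For all large $K$ and every $F\in L^2(\mathbb R^d)$,*
$$\mathbb E\|F-F_m\|^2\le(1+\kappa)\min_{f\in\mathbf P_K}\|F-f\|^2 .$$

*Proof.* Put $e=F-\Pi F$. Orthogonality gives $\|F-F_m\|^2=\|e\|^2+\|F_m-\Pi F\|^2$. The function $F_m-\Pi F$ is the discrete orthogonal projection of $e$. By (3.7),
$$(\rho_-^{1-\theta}-Ce^{-cK})\|F_m-\Pi F\|^2\le\sum_kw_ke(y_k)^2 .$$
Applying (3.1) in each variable, starting with the last, gives
$$\mathbb E\sum_kw_ke(y_k)^2=\int_{[-bR,bR]^d}\rho(y/R)^{1-\theta}e(y)^2\,dy\le\rho_+^{1-\theta}\|e\|^2 .$$
For large $K$, the ratio of the two constants is at most $\kappa$. ∎

## 4. Total degree spaces

We now consider the unweighted method on $\mathbf D_K$, with condition number tending to one. Let $b_d$ be the volume of the unit ball, and put
$$c_d=\frac{d!}{\Gamma(d/2+1)^2},\qquad\text{so that}\qquad \frac{b_d^2R^{2d}}{(2\pi)^d}\sim c_dN. \tag{4.1}$$

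Let $\Delta_d$ be the best lattice packing density in $\mathbb R^d$. Write $\hat\phi(y)=\int\phi(\lambda)e^{i\lambda\cdot y}d\lambda$. The Cohn–Elkies bound [6] is
$$\Delta_d^{\rm LP}=\inf\ 2^{-d}b_d\,\phi(0)/\hat\phi(0),$$
taken over real, even Schwartz functions with $\phi(\lambda)\le0$ for $|\lambda|\ge1$, $\hat\phi\ge0$ and $\hat\phi(0)>0$.

**Theorem 4.1.** *Fix $d\ge1$, and use the unweighted method on $\mathbf D_K$.*

*(a) For each $\zeta>0$ and all large $K$, there is a truncated lattice which, for every shift, has $m\le(c_d/\Delta_d+\zeta)N$ points and satisfies $\operatorname{cond}(\mathbf A)\le1+Ce^{-cK}$.*

*(b) Every sequence of point sets with $\operatorname{cond}(\mathbf A)\to1$ satisfies $\liminf m/N\ge c_d/\Delta_d^{\rm LP}$.*

*Proof of (a).* Let $\Lambda$ be a densest packing lattice with minimal distance $2$. Its covolume is $b_d/\Delta_d$. Fix $q>1$, and let
$$Y=\{y:\ y\cdot\lambda\in2\pi\mathbb Z\ \text{ for all }\lambda\in qR\Lambda\}.$$
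This lattice has covolume $w=(2\pi)^d\Delta_d/(b_d(qR)^d)$. For $f\in\mathbf D_K$ with $\|f\|=1$ and any shift $U$, Poisson summation gives
$$\Big|w\sum_{y\in Y+U}f(y)^2-1\Big|\le\sum_{\lambda\in qR\Lambda\setminus\{0\}}\Big|\int f(y)^2e^{i\lambda\cdot y}\,dy\Big| .$$

Shift the integral with frequency $\lambda$ by $iRt\lambda/|\lambda|$, and use (3.2) with $s=t$. That integral is then at most $C_t\exp\big(R^2(2t+t^3/3)-Rt|\lambda|\big)$. The sum is therefore at most $C_t\exp\big(R^2(2t+t^3/3-2qt)\big)$, which is $O(e^{-cK})$ for a small fixed $t$.

By (3.3), discarding the points with $|y|>qR$ costs another $O(e^{-cK})$. The number of remaining points is
$$(1+o(1))\,b_d(qR)^d/w=(1+o(1))\,q^{2d}c_dN/\Delta_d .$$
Choose $q$ close to $1$.

*Proof of (b).* We may assume that $m=O(N)$. Choose the common weight $w$ so that the largest eigenvalue of $\mathbf A$ is $1$. Then $T=\mathbf A-\mathbf I$, viewed as an operator on $\mathbf D_K$, has norm $\delta\to0$.

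We first show that $w$ is bounded. The function $g_0$ and its products with the coordinates lie in $\mathbf D_K$. For large $K$, this gives
$$w\sum_k|y_k|^2g_0(y_k)^2\le d/2,\qquad w\sum_kg_0(y_k)^2\ge1/2.$$
Some point therefore has $|y_k|^2\le d$. Since $wg_0(y_k)^2\le1$, we get $w\le C$.

Fix $0<q<p<1$. Let $f$ and $g$ each be either $g_0^2$ or some $g_{u,\lambda}$ with $|u|^2+|\lambda|^2\le p^2R^2$. Estimate (3.8) also holds for $g_0^2$, because its Hermite coefficients decay geometrically, as (2.1) shows with $z'=0$ and $\coth2s=2$. Since $wm=O(N)$,
$$w\sum_kf(y_k)\overline{g(y_k)}-\int f\bar g=\langle T\Pi f,\Pi g\rangle+O(e^{-cK}). \tag{4.2}$$

Take $f=g=g_u$ and integrate over $|u|\le pR$. As $\int_{\mathbb R^d}g_u(y)^2du=1$, we obtain
$$wm\ge(1-o(1))\,b_d(pR)^d. \tag{4.3}$$

It remains to bound $w$ sharply. Put $v_k=wg_0(y_k)^2$ and $\hat v(\lambda)=\sum_kv_ke^{i\lambda\cdot y_k}$. For $|\lambda|,|\lambda'|\le pR$, (4.2) reads
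$$\hat v(\lambda-\lambda')-e^{-|\lambda-\lambda'|^2/4}=\langle g_{0,\lambda},T\Pi g_{0,\lambda'}\rangle+O(e^{-cK}).$$
For fixed $\lambda'$, Plancherel's theorem shows that the inner product has $L^2(d\lambda)$ norm at most $C\delta$.

Put $D=2qR$. By compactness and scaling, the ball $|\lambda|\le D$ is covered by finitely many balls of radius $pR$ with centers of norm at most $pR$, and their number does not depend on $K$. Hence
$$\int_{|\lambda|\le D}\big|\hat v(\lambda)-e^{-|\lambda|^2/4}\big|^2\,d\lambda\to0. \tag{4.4}$$

Let $\phi$ be any function allowed in the definition of $\Delta_d^{\rm LP}$. Its two sign conditions and (4.4) give
$$\begin{aligned}D^d\hat\phi(0)\sum_kv_k^2&\le D^d\sum_{k,l}v_kv_l\,\hat\phi\big(D(y_k-y_l)\big)=\int\phi(\lambda/D)|\hat v(\lambda)|^2\,d\lambda\\&\le\int_{|\lambda|\le D}\phi(\lambda/D)|\hat v(\lambda)|^2\,d\lambda=(2\pi)^{d/2}\phi(0)+o(1).\end{aligned}$$
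On the other hand, (4.2) with $f=g=g_0^2$ gives $\sum_kv_k^2=w\big((2\pi)^{-d/2}+o(1)\big)$. Therefore
$$w\le(1+o(1))\frac{(2\pi)^d\phi(0)}{(2qR)^d\hat\phi(0)} .$$
Combine this with (4.3) and (4.1), let $p,q\uparrow1$, and take the infimum over $\phi$. ∎

It is known that $\Delta_8^{\rm LP}=\Delta_8=\pi^4/384$ [21] and $\Delta_{24}^{\rm LP}=\Delta_{24}=\pi^{12}/12!$ [7]. The preprint [15] proves $\Delta_2^{\rm LP}=\Delta_2=\pi/\sqrt{12}$. The optimal asymptotic ratio $m/N$ in Theorem 4.1 is consequently
$$\frac{4\sqrt3}\pi\quad(d=2),\qquad \frac{26880}{\pi^4}\quad(d=8),\qquad \frac{24!}{12!\,\pi^{12}}\quad(d=24).$$
Only the lower bound for $d=2$ relies on [15].

## 5. Conclusions

For tensor product Hermite spaces in fixed dimension, we have settled the question of a linear rule asymptotically. Independent, identically distributed points require a logarithmic factor. A mapped, randomly shifted grid removes it, is stable for every shift, and attains the smallest possible constant for each condition number and each ratio of the weights.

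Several questions are not settled here.

- *Finite orders.* Apart from Remark 3.5, the results require $K$ to be large, and we have not made the threshold explicit.
- *Total degree spaces.* Theorem 4.1 does not determine the optimal constant for a fixed condition number $\kappa>1$.
- *Laguerre functions.* These are not treated. Their behavior at the origin calls for a separate analysis.
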